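\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\eop{\hfill$\Box$}
\def\proof{{\em Proof: }}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Dither rounding over time: error, smoothness and memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dither rounding uses a counter to turn $N$ roundings of a fixed number into an unbiased estimate with mean squared error (MSE) $\Theta(\frac{1}{N^2})$, compared with $\Theta(\frac{1}{N})$ for stochastic rounding. We determine how much of this gain can be kept when the number changes slowly. The input is a function sampled at $N$ points, and the error is that of the running sum, divided by $N$, at the worst time. The rounding unit reads its input exactly and may use a counter, a random seed and $S$ internal states. Without memory ($S=1$), every scheme has worst-case MSE $\Omega(N^{-8/5})$ already on linear ramps. For inputs of H\"older smoothness $\alpha$, the optimal MSE without memory is $\Theta(N^{-\min\{\gamma,8/5\}})$, where $\gamma=\frac{2\alpha+1}{\alpha+1}$, and an unbiased dither attains it. With $S$ states the optimal MSE is $\Theta(N^{-2}+\min\{N^{-1}S^{-2},(NS)^{-\gamma}\})$. This holds for all $S$ if $\alpha\le\frac32$, and otherwise for all $S$ above a constant depending on $\alpha$. Thus a constant number of bits removes the $N^{-8/5}$ barrier for $\alpha>\frac32$, and for Lipschitz inputs $\frac13\log_2N+O(1)$ bits are necessary and sufficient to recover the rate $\frac{1}{N^2}$.
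\end{abstract}

\section{Introduction}

Stochastic rounding is unbiased and prevents stagnation in long sums \cite{connolly}, which makes it useful for tasks such as solving differential equations in reduced precision \cite{hopkins}. Its drawback is that the average of $N$ rounded values has MSE of order $\frac1N$. Wu \cite{wu} introduced dither computing, an unbiased representation with the optimal MSE $\Theta(\frac1{N^2})$, and derived from it {\em dither rounding}, where the rounding rule also depends on a counter. Ref.~\cite{wu} expects the advantage to carry over to rounding applied over time, and analyzes the case where the same number is rounded repeatedly. Recently, Ref.~\cite{khilar} applied counter-driven rounding to the recurrent states of language models, where storing the rounding error is expensive. Its bounds on the accumulated error are also for a constant input, and it lists varying inputs as not covered.

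This paper studies the best that any such scheme can do when the input varies, and what is gained by each additional bit of memory. We show that with a counter alone the rate $\frac1{N^2}$ for running sums is lost as soon as the input is a linear ramp. Smoothness helps up to the H\"older exponent $\frac32$ and no further. We then prove a lower bound for every scheme with $S$ states and match it up to a constant factor, except when the exponent exceeds $\frac32$ and $S$ is below a constant.

The closest earlier results are as follows. Ref.~\cite{suresh} gives upper and lower bounds for memoryless quantizers with correlated thresholds in terms of the mean deviation of the data. Our scheme for exponents $\alpha\le1$ applies these thresholds block by block, and the memoryless case with $\alpha\le 1$ is essentially due to that work. The exponent in our bound for ramps is known in the discrepancy theory of planar point sets \cite{brandolini,bilyk,beretti}. A threshold rule corresponds to a point set, whereas our bound also covers rules that switch between $0$ and $1$ arbitrarily often as the input varies. Finally, lower bounds for machines that track a sum of random bits have been studied as the coin problem \cite{bgw,bgz}. Here the machine can also unload integers into its output, and we need the variance lost per step up to a constant factor. We prove such a bound in Lemma~\ref{lem:forget}. Other borrowed techniques are credited where they are used.

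\section{Rounding of sequences}

As in \cite{wu}, we consider the rounding of numbers in $[0,1]$ to pulses in $\{0,1\}$. A {\em scheme with $S$ states} reads $x_1,\dots,x_N\in[0,1]$ and computes
\[
(X_t,s_t)=F_t(x_t,s_{t-1},\omega),\qquad X_t\in\{0,1\},\quad s_t\in\{0,\dots,S-1\}.
\]
Here $\omega$ is a random seed independent of the input, $s_0$ is a function of $\omega$, and the $F_t$ are arbitrary measurable maps, which may depend on $N$. The counter $t$ and the seed are not counted as memory, since they do not depend on the data and can be shared by all entries of an array. A scheme is {\em memoryless} if $S=1$ and {\em unbiased} if $\E(X_t)=x_t$ for all $t$. The error of the running sum is
\[
e_T=\sum_{t=1}^T(X_t-x_t).
\]
This is also the error of an integer accumulator to which $x_1,\dots,x_T$ are added, with a rounding after each addition.

The inputs are samples $x_t=f(\frac tN)$. For $\alpha>0$ let $d=\lceil\alpha\rceil-1$. The H\"older class $H_\alpha$ consists of the $d$ times differentiable functions $f:[0,1]\to[0,1]$ with
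\[
|f^{(j)}|\le1\quad(1\le j\le d),\qquad |f^{(d)}(s)-f^{(d)}(s')|\le|s-s'|^{\alpha-d}.
\]
These classes shrink as $\alpha$ grows. A {\em ramp} is an affine function from $[0,1]$ to $[0,1]$, and ramps belong to every $H_\alpha$. We define
\[
V_\alpha(N,S)=\inf_{\text{schemes}}\ \sup_{f\in H_\alpha}\ \max_{T\le N}\ \E(e_T^2).
\]
In the normalization of \cite{wu}, the optimal MSE is $V_\alpha(N,S)/N^2$. Taking $f=\frac12$ and $T=1$ shows that $V_\alpha(N,S)\ge\frac14$.

We write $\{z\}$ for the fractional part of $z$ and $\|z\|$ for the distance from $z$ to $\Z$. The letter $U$, with or without indices, denotes independent uniform variables on $[0,1)$. Constants $c,C>0$ and those in asymptotic notation depend only on $\alpha$.

\subsection{Stochastic rounding and dither rounding}

Stochastic rounding is the memoryless scheme $X_t=\lfloor x_t+U_t\rfloor$, and has $\E(e_T^2)=\sum_{t\le T}x_t(1-x_t)$. The dither rounding of \cite{wu} and the Weyl dither of \cite{khilar} are also memoryless. So is the unbiased rule $X_t=\lfloor tx_t+U\rfloor-\lfloor(t-1)x_t+U\rfloor$, which spreads the pulses evenly in the manner of Format~2 in \cite{wu}. On constant inputs it satisfies $|e_T|<1$ for all $T$. It is not monotone in $x_t$, which is one reason to allow arbitrary rules.

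\subsection{Optimal rates}

\begin{theorem}\label{thm:one}
For every $\alpha>0$,
\[
V_\alpha(N,1)=\Theta\big(N^{\max\{\frac1{1+\alpha},\frac25\}}\big),
\]
and the upper bound is attained by an unbiased scheme. Moreover, for every memoryless scheme there are a ramp and a time $T\le N$ with $\E(e_T^2)\ge cN^{2/5}$, where $c$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:two}
For every $\alpha>0$ there is a constant $S_0(\alpha)$, equal to $1$ for $\alpha\le\frac32$, such that for all $N$ and all $S\ge S_0(\alpha)$,
\begin{equation}\label{eq:main}
V_\alpha(N,S)=\Theta\left(1+\frac{\min\{N,(NS)^{\frac1{1+\alpha}}\}}{S^2}\right).
\end{equation}
The lower bound holds for all $S\ge1$.
\end{theorem}

Neither lower bound assumes that the scheme is unbiased. The schemes attaining \eqref{eq:main} are unbiased for $\alpha\le1$ and satisfy $\E(e_T)=O(1)$ for $\alpha>1$. Sect.~\ref{sec:bias} removes the remaining bias for inputs with values in $[\frac14,\frac34]$. Solving \eqref{eq:main} for $S$ gives the memory needed to keep the rate of dither computing:

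\begin{corollary}
An MSE of $O(\frac1{N^2})$ on $H_\alpha$ is attainable if and only if $S=\Omega(N^{1/\max\{2,\,2\alpha+1\}})$.
\end{corollary}

For Lipschitz inputs this is $\frac13\log_2N+O(1)$ bits. In comparison, stochastic rounding into an accumulator with guard bits needs $\frac12\log_2N+O(1)$ such bits. Table~\ref{tbl} lists some cases. The theorems are proved in the next two sections.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|}
\hline
Input & Stochastic rounding & Best memoryless scheme & Best scheme with $S$ states\\
\hline\hline
Constant & $\Theta(N^{-1})$ & $\Theta(N^{-2})$ & $\Theta(N^{-2})$\\ \hline
Ramp & $\Theta(N^{-1})$ & $\Theta(N^{-8/5})$ & $\Theta(N^{-2})$, if $S\ge338$\\ \hline
$H_2$ & $\Theta(N^{-1})$ & $\Theta(N^{-8/5})$ & $\Theta(N^{-2}+(NS)^{-5/3})$, if $S\ge S_0(2)$\\ \hline
$H_1$ (Lipschitz) & $\Theta(N^{-1})$ & $\Theta(N^{-3/2})$ & $\Theta(N^{-2}+(NS)^{-3/2})$\\ \hline
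\end{tabular}
\caption{Worst-case MSE $\max_T\E(e_T^2)/N^2$. The entry for ramps with memory is Corollary~\ref{cor:poly}.}\label{tbl}
\end{table}

We will use the following fact twice.

\begin{lemma}\label{lem:perm}
Let $\sigma$ be a uniformly random permutation of $n$ elements. A sum of at most $n$ terms bounded by $C$, of which the $j$-th depends only on $\sigma(j)$ and on independent randomness of its own, has variance $O(n)$.
\end{lemma}
\proof
For $j\ne k$ the law of $(\sigma(j),\sigma(k))$ is within total variation distance $\frac1n$ of the product of its marginals. Thus each covariance is $O(\frac1n)$.
\eop

\section{Rounding without memory}

\subsection{A lower bound for ramps}

We prove the last statement of Theorem~\ref{thm:one}. The method is Beck's Fourier amplification of a trivial error \cite{beck}. The trivial error here is that two inputs whose sums differ by $\frac12$ produce pulse counts that differ by an integer. We apply this to the base and the two upper sides of a thin triangle.

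Let $X_t=g_t(x_t,\omega)$, and let $V$ be the supremum of $\E(e_T^2)$ over all ramps and all $T$. Since $V\ge\frac14$, we may assume that $N$ is large. Let $\chi$ be the trapezoidal function equal to $1$ on $[\frac38,\frac58]$ and to $0$ outside $[\frac14,\frac34]$. Define $h_t:\R\to\R$ by $h_t(x)=\chi(x)(g_t(x,\omega)-x)$ for $1\le t\le N$, and $h_t=0$ for all other integers $t$. Set
\[
r=1-\tfrac1N,\qquad \ell=\lceil N^{3/5}\rceil,\qquad \delta=\frac{N}{2\ell^2}\le \tfrac12N^{-1/5}.
\]
For $T\in\Z$ and $a,b\in\R$ define
\begin{align*}
G_b(T,a)&=\sum_{j\ge0}r^j\,h_{T-j}\Big(a-\frac{bj}N\Big),\\
D_b(T,a)&=\sum_{|j|\le\ell}\left[h_{T+j}\Big(a+\frac{bj+\delta(\ell-|j|)}N\Big)-h_{T+j}\Big(a+\frac{bj}N\Big)\right].
\end{align*}
Below, $\|\cdot\|_2$ is the norm of $L^2(\Z\times\R)$.

First we bound $G_b$ from above for $|b|\le\frac14$. It vanishes unless $T\ge1$ and the line $x_t=a+b(t-T)/N$ meets $[\frac14,\frac34]$ for some $1\le t\le N$. This confines $a$ to an interval of length at most $1$, and the line is then a ramp. For this ramp,
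\[
G_b(T,a)=\sum_{t=1}^{\min\{T,N\}}r^{T-t}\chi(x_t)(X_t-x_t).
\]
Write $r_T=r^{\max\{T-N,0\}}$. The weights $r^{T-t}\chi(x_t)$ are at most $r_T$ and have total variation at most $3r_T$. Summation by parts and Minkowski's inequality give $\E(G_b(T,a)^2)\le16r_T^2V$. Since $\sum_{T\ge1}r_T^2\le2N$,
\begin{equation}\label{eq:G}
\E\int_{-1/4}^{1/4}\|G_b\|_2^2\,db\le CNV.
\end{equation}

Next we bound $D_b$ from below. If $\ell<T\le N-\ell$, $|a-\frac12|\le\frac1{16}$ and $|b|\le\frac1{12}$, then $\chi=1$ at all arguments occurring in $D_b(T,a)$. Since $\sum_{|j|\le\ell}\delta(\ell-|j|)/N=\frac12$, we then have $D_b(T,a)\in\Z+\frac12$. Thus for every $\omega$,
\begin{equation}\label{eq:D}
\int_{-1/12}^{1/12}\|D_b\|_2^2\,db\ge cN.
\end{equation}

It remains to compare the two integrals. Let $\zeta(z)=\exp(2\pi iz)$. Let $\theta\in\R/\Z$ and $NK\in\R$ be the frequencies dual to $T$ and $a$, and put $\psi=\theta+Kb$ and $\kappa=K\delta$. The Fourier transforms of $G_b$ and $D_b$ are obtained from that of $h$ by multiplying by
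\[
\frac1{1-r\zeta(-\psi)}\qquad\text{and}\qquad \mu=\sum_{|j|\le\ell}\zeta(j\psi)\big(\zeta(\kappa(\ell-|j|))-1\big)
\]
respectively. The squared modulus of the first multiplier is at least $c\,w(\psi)$, where $w(\psi)=\min\{N,\|\psi\|^{-1}\}^2$.

\begin{lemma}\label{lem:mult}
For large $N$, all $\theta$ and all $K\ne0$,
\[
\int_{-1/12}^{1/12}|\mu|^2\,db\le C\Big(\delta^2+\frac\ell N\Big)\int_{-1/4}^{1/4}w(\theta+Kb)\,db.
\]
\end{lemma}
\proof
Suppose first that $\|\theta\|\ge|K|/6$. For $|b|\le\frac1{12}$ we have $\|\psi\|\ge|K|/12$, and hence $|\kappa|\le12\delta\|\psi\|\le\frac12\|\psi\|$. The sum $\sum_{j=0}^\ell\zeta(jz)$ with its two end terms halved equals $\frac1{2i}(\zeta(\ell z)-1)\cot\pi z$. The terms $j=\pm\ell$ of $\mu$ vanish, so splitting $\mu$ at $j=0$ gives
\[
2i\mu=\big(\zeta(\ell\psi)-\zeta(\ell\kappa)\big)\big(\cot\pi(\psi-\kappa)-\cot\pi\psi\big)
+\big(\zeta(\ell\kappa)-\zeta(-\ell\psi)\big)\big(\cot\pi(\psi+\kappa)-\cot\pi\psi\big).
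\]
By the mean value theorem, $|\mu|\le C|\kappa|/\|\psi\|^2\le C\delta/\|\psi\|$. If $\|\psi\|\le\frac1N$, the definition of $\mu$ gives $|\mu|\le2\pi|\kappa|\ell^2\le C\delta N$. Thus $|\mu|^2\le C\delta^2w(\psi)$ for all $|b|\le\frac1{12}$.

Now suppose that $\|\theta\|<|K|/6$. Then $\theta+Kb_0\in\Z$ for some $|b_0|<\frac16$. The set of $b\in[b_0,b_0+\frac1{12}]$ with $\|\theta+Kb\|\le\frac1N$ has measure at least $\min\{\frac1{12},\frac1{N|K|}\}$. It also has measure at least $\frac1{12N}$, since it contains the initial fraction $\frac1N$ of each period. Therefore
\[
\int_{-1/4}^{1/4}w(\theta+Kb)\,db\ge cN\min\{N,1+|K|^{-1}\}.
\]
On the other hand, $\mu$ consists of three geometric sums, so $|\mu|\le C\sum_{\nu\in\{-1,0,1\}}\min\{\ell,\|\psi+\nu\kappa\|^{-1}\}$. The function $\min\{\ell,\|z\|^{-1}\}^2$ is at most $\ell N$ and has integral $O(\ell)$ over a period. As $\psi$ runs through at most $1+|K|$ periods,
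\[
\int_{-1/12}^{1/12}|\mu|^2\,db\le C\ell\min\{N,1+|K|^{-1}\}.
\]
The ratio of the two bounds is $O(\ell/N)$.
\eop

Plancherel's theorem, Lemma~\ref{lem:mult}, \eqref{eq:G} and \eqref{eq:D} give $cN\le C(\delta^2+\frac\ell N)NV\le CN^{3/5}V$. Thus $V=\Omega(N^{2/5})$.

\subsection{An optimal dither for $\alpha>1$}\label{sec:tilt}

Since the classes are nested, it suffices to consider $1<\alpha\le\frac32$. The idea is to interleave many slow sawtooth dithers whose phases come in antithetic pairs, as in Haber's quadrature rule \cite{haber67}.

Let $M=\lceil N^{1/(1+\alpha)}\rceil$, and let $v_1,\dots,v_{2M}$ be the numbers $(j+U_j)/M$ and $(j+1-U_j)/M$ for $0\le j<M$. Let $\sigma$ be a uniformly random bijection from the residues modulo $2M$ to $\{1,\dots,2M\}$. We set
\[
u_t=\Big\{v_{\sigma(t\bmod 2M)}+\frac{2t}N\Big\},\qquad X_t=\lfloor x_t+u_t\rfloor.
\]
Each $u_t$ is uniform on $[0,1)$, so the scheme is unbiased on every input sequence.

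Fix $f\in H_\alpha$ and $T$, and put $\tau=T/N$ and $y(s)=f(s)+2s$, so that $1\le y'\le3$. Then $X_t-x_t=g(\frac tN,v_{\sigma(t\bmod2M)})$, where
\[
g(s,v)=\lfloor y(s)+v\rfloor-\lfloor2s+v\rfloor-f(s).
\]
As a function of $s$, $g$ is bounded and has total variation $O(1)$. Let $z(v)=\int_0^\tau g(s,v)\,ds$. Comparing a Riemann sum with its integral, the sum of $g(\frac tN,v)$ over those $1\le t\le T$ in the residue class $k$ equals $\frac N{2M}z(v)+\epsilon_k(v)$ with $|\epsilon_k(v)|\le C$. Hence
\begin{equation}\label{eq:split}
e_T=\frac N{2M}\sum_{j=1}^{2M}z(v_j)+\sum_k\epsilon_k(v_{\sigma(k)}).
\end{equation}
Given the $U_j$, the second sum has variance $O(M)$ by Lemma~\ref{lem:perm}. Its conditional mean is a sum of $M$ independent bounded terms, one for each $U_j$. So its total variance is $O(M)$.

For the first sum, a change of variables shows that $z$ is Lipschitz and that $z'(v)=\sum_{n\in\Z}p(n-v)$ almost everywhere, where
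\[
p=\frac{\mathbf 1_{[y(0),y(\tau)]}}{y'\circ y^{-1}}-\frac12\mathbf 1_{[0,2\tau]}.
\]
The function $p$ is bounded and supported in $[0,3]$. Between its at most four jumps it is H\"older continuous with exponent $\alpha-1$ and constant $1$. Thus $z'$ is H\"older continuous with constant $O(1)$ on all but at most four of the intervals $(\frac jM,\frac{j+1}M)$. The two phases in such an interval have the form $v\pm\eta$, where $v$ is its midpoint, and
\[
z(v+\eta)+z(v-\eta)-2z(v)=\int_0^\eta\big(z'(v+u)-z'(v-u)\big)\,du=O(M^{-\alpha}).
\]
On the exceptional intervals this expression is $O(M^{-1})$. The pairs are independent and $\E(e_T)=0$, so \eqref{eq:split} gives
\[
\E(e_T^2)=O\big(M+N^2M^{-1-2\alpha}+N^2M^{-4}\big)=O(M),
\]
where we used $N^2\le M^{2+2\alpha}\le M^5$.

The remaining parts of Theorem~\ref{thm:one} are the lower bound $\Omega(N^{1/(1+\alpha)})$ and the upper bound for $\alpha\le1$. They are the case $S=1$ of Sects.~\ref{sec:lower} and \ref{sec:guard}.

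\section{Rounding with memory}

In Sects.~\ref{sec:lower} and \ref{sec:guard} we divide time into blocks of length
\begin{equation}\label{eq:m}
m=\big\lceil(N^\alpha/S)^{\frac1{1+\alpha}}\big\rceil\le N,\qquad\text{so that}\qquad \frac Nm=\Theta\big(\min\{N,(NS)^{\frac1{1+\alpha}}\}\big).
\end{equation}
On this time scale the input can change the sum over one block by an amount of order $\frac1S$ without affecting the other blocks.

\subsection{A lower bound for all schemes}\label{sec:lower}

We first show that a machine with $S$ states loses a constant fraction of the variance of a random walk whose steps are somewhat smaller than $\frac1S$. The states may change their meaning at every step, so there is no fixed grid to argue about. Instead we use a potential defined by sliding parabolas, a device borrowed from the regularity theory of elliptic equations \cite{savin}.

\begin{lemma}\label{lem:forget}
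Let $\xi_1,\dots,\xi_n$ be independent uniform signs and $0<\rho\le\frac1{16S}$. Let $s_0$ be fixed. For each $j$ let $(Y_j,s_j)$ be a function of $(\xi_j,s_{j-1})$, where $Y_j\in\Z$ and $s_j$ takes at most $S$ values. Then
\[
\mathrm{Var}\Big(\sum_{j=1}^n(\rho\xi_j-Y_j)\Big)\ge\frac{n\rho^2}2-\frac14.
\]
\end{lemma}
\proof
Let $D_j=\sum_{k\le j}(\rho\xi_k-Y_k)$ and $\mu_j=\E(D_j\mid s_j)$. Define $\eta_j$ by
\begin{equation}\label{eq:eta}
\mu_j+\eta_j=\E(D_j\mid s_{j-1},\xi_j)=\mu_{j-1}+\rho\xi_j-Y_j.
\end{equation}
Then $\E(\eta_j\mid s_j)=0$. Also $D_j-\mu_j=(D_{j-1}-\mu_{j-1})+\eta_j$, and the two terms are orthogonal because $\eta_j$ is a function of $(s_{j-1},\xi_j)$. Thus
\begin{equation}\label{eq:sumeta}
\mathrm{Var}(D_n)\ge\E\big((D_n-\mu_n)^2\big)=\sum_{j=1}^n\E(\eta_j^2).
\end{equation}

Let $\varphi(z)=\frac12\{z\}(1-\{z\})$. The function $\varphi(z)+\frac12z^2$ is convex, and is affine between consecutive integers. Put $u_j(z)=\E(\varphi(z-\mu_j))$. Then $u_j$ has period $1$ and values in $[0,\frac18]$, and $u_j(z)+\frac12z^2$ is convex and piecewise affine with at most $S$ corners per period.

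For a function $u$ write $\bar u(z)=\frac12(u(z-\rho)+u(z+\rho))$. By \eqref{eq:eta} and periodicity, $\bar u_{j-1}(z)=\E(\varphi(z-\mu_j-\eta_j))$. Jensen's inequality for $\varphi(z)+\frac12z^2$, conditionally on $s_j$, therefore gives
\begin{equation}\label{eq:jensen}
u_j\le\bar u_{j-1}+\tfrac12\E(\eta_j^2).
\end{equation}
Define
\[
u^*(y)=\max_{z\in\R}\Big(u(z)-\tfrac12(z-y)^2\Big),\qquad \Psi(u)=\int_0^1u^*(y)\,dy.
\]
We have $0\le\Psi(u_j)\le\frac18$, and we claim that each $u=u_j$ satisfies
\begin{equation}\label{eq:drop}
\Psi(\bar u)\le\Psi(u)-\tfrac14\rho^2.
\end{equation}

The average of $\frac12(z\pm\rho-y)^2$ is $\frac12(z-y)^2+\frac12\rho^2$. Hence $(\bar u)^*(y)\le u^*(y)+\frac12\rho^2$ for every $y$. Call $z$ a {\em contact point} of $y$ if it attains the maximum defining $(\bar u)^*(y)$. If $y$ has a contact point $z$ at distance more than $\rho$ from all corners of $u$, then $\bar u(z)=u(z)-\frac12\rho^2$, and so $(\bar u)^*(y)\le u^*(y)-\frac12\rho^2$.

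We show that this covers most $y$. Since $\bar u(z)+\frac12z^2$ is convex, the left derivative of $\bar u$ never exceeds its right derivative. At a contact point the reverse inequality holds as well, so $\bar u$ is differentiable there and $\bar u'(z)=z-y$. Let $z\le z'$ be contact points of $y$ and $y'$. If $z=z'$, it follows that $y=y'$. If $z<z'$, adding the two maximality inequalities gives $y\le y'$, and convexity gives $2z-y\le2z'-y'$. In both cases $|y-y'|\le2|z-z'|$.

So the points $y$ that have a contact point within $\rho$ of a given corner lie in an interval of length $4\rho$. By periodicity, these intervals cover a part of $[0,1]$ of measure at most $4\rho S\le\frac14$. Thus $\Psi(\bar u)-\Psi(u)\le(\frac14-\frac34)\frac12\rho^2$, which is \eqref{eq:drop}.

By \eqref{eq:jensen} and \eqref{eq:drop}, $\Psi(u_j)\le\Psi(u_{j-1})-\frac14\rho^2+\frac12\E(\eta_j^2)$. Summing over $j$ gives $\sum_j\E(\eta_j^2)\ge\frac12n\rho^2-\frac14$, and the lemma follows from \eqref{eq:sumeta}.
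\eop

We now hide the random walk in a smooth input, using bumps with random signs as in Bakhvalov's lower bound for integration \cite{bakhvalov}. Let $\beta:\R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. With $n=\lfloor N/m\rfloor$ put
\[
f(s)=\frac12+h\sum_{j=1}^n\xi_j\,\beta\Big(\frac{Ns-\frac12}m-j+1\Big).
\]
The bumps have disjoint supports. Hence $|f^{(k)}|\le Ch(N/m)^k$ for $1\le k\le d$, and
\[
|f^{(d)}(s)-f^{(d)}(s')|\le Ch(N/m)^d\min\{1,N|s-s'|/m\}\le Ch(N/m)^\alpha|s-s'|^{\alpha-d}.
\]
So there is a constant $0<c_1\le\frac14$ such that $f\in H_\alpha$ whenever $0\le h\le c_1(m/N)^\alpha$.

The inputs in block $j$ depend only on $\xi_j$. They sum to $\frac m2+\rho\xi_j$, where $\rho=h\sum_{k=1}^m\beta((k-\frac12)/m)\ge hm/3$. Since $m(m/N)^\alpha\ge\frac1S$, we can choose $h$ so that $\rho=\frac{c_1}{16S}$. For each fixed seed, Lemma~\ref{lem:forget} applies with $Y_j$ the number of pulses in block $j$. Averaging over the seed, some choice of signs has $\E(e_{nm}^2)\ge\frac12n\rho^2-\frac14$. Together with $V_\alpha\ge\frac14$ this gives $3V_\alpha(N,S)\ge\frac14+\frac12n\rho^2$. By \eqref{eq:m}, this is the lower bound in Theorem~\ref{thm:two}.

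\subsection{Guard bits are optimal for $\alpha\le1$}\label{sec:guard}

We dither the input to a multiple of $\frac1S$ and pass it through a first order sigma-delta modulator \cite{schreier}. In each block, independently, let the threshold $u_t$ at position $j$ be $(\sigma(j)+U_j)/m$, where $\sigma$ is a uniformly random permutation of $\{0,\dots,m-1\}$, as in \cite{suresh}. Let $s_0$ be uniform on $\{0,\dots,S-1\}$ and independent of the thresholds, and define
\begin{equation}\label{eq:carry}
z_t=\lfloor Sx_t+u_t\rfloor,\qquad s_{t-1}+z_t=SX_t+s_t,\qquad 0\le s_t<S.
\end{equation}
Given all the $z_t$, each $s_{t-1}$ is uniform. Thus $\E(X_t)=\E(z_t)/S=x_t$, and the scheme is unbiased. Furthermore,
\[
e_T=\frac{s_0-s_T}S+\frac1S\sum_{t\le T}(z_t-Sx_t).
\]

A complete block has one threshold in each interval $[\frac jm,\frac{j+1}m)$. For a constant $y$, the sum of $\lfloor y+u_t\rfloor$ over the block is therefore within $1$ of $my$. By \eqref{eq:m}, $Sx_t$ varies by at most $S(\frac{m-1}N)^\alpha\le\frac2m$ within a block. By monotonicity, the sum of $z_t-Sx_t$ over a complete block is at most $3$ in absolute value. These sums are independent and have mean $0$. The last, incomplete block before $T$ contributes a variance $O(m)$ by Lemma~\ref{lem:perm}. Since $\alpha\le1$, we have $m\le2\sqrt N$ and so $m\le4N/m$. Thus $\E(e_T^2)=O(1+\frac N{mS^2})$, which is the upper bound in \eqref{eq:main}.

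\subsection{Smoother inputs}\label{sec:smooth}

Let $\alpha>1$ and $p=d+1$. The scheme has two parts. It records the sum over each block to precision $O(\frac1S)$ from only $p$ samples, so that few rounding errors enter its memory. Inside a block it recovers the unrecorded part of the running sum by extrapolating from the latest $p$ samples. This involves large numbers, but the resulting deficit of pulses is bounded, so it suffices to compute it modulo a constant.

The parameters are an integer $1\le R\le N^{1/(1+2\alpha)}$ and a constant integer $\lambda\ge p$. We may assume that $N$ is large, since for bounded $N$ stochastic rounding has bounded error. We now let the block length $m$ be the largest multiple of $\lambda$ not exceeding $(N^\alpha/R)^{1/(1+\alpha)}$. The latter is at least $N^{1/3}$, so
\begin{equation}\label{eq:m2}
m(m/N)^\alpha\le\frac1R,\qquad \frac Nm\le2(NR)^{\frac1{1+\alpha}}.
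\end{equation}
Blocks are divided into {\em frames} of length $\lambda$.

{\em Block sums.} For a block $B$, consider the polytope of vectors $(w_t)_{t\in B}$ with $w_t\ge0$ and $\sum_Bw_tP(t)=\sum_BP(t)$ for all polynomials $P$ of degree at most $d$. It is bounded because $\sum_Bw_t=m$, it contains the all-ones vector, and each vertex has at most $p$ nonzero entries. So we can draw a random vertex $w$ with $\E(w_t)=1$ for all $t$. This is a stochastic quadrature formula in the sense of \cite{haber69}, obtained as in balanced sampling \cite{deville}. We do this independently in each block, extending the last block beyond $N$ if necessary.

Replace each partial sum $W$ of the weights in $B$ by $\lfloor RW+U_B\rfloor/R$ and take differences. This gives weights $\bar w_t\ge0$ that are multiples of $\frac1R$, sum to $m$ and vanish where $w_t=0$. They satisfy $|\bar w_t-w_t|\le\frac1R$ and $\E(\bar w_t)=1$. Put
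\[
q_t=\lfloor R\bar w_tx_t+U_t\rfloor/R.
\]
Then $\E(q_t)=x_t$, $0\le q_t\le\bar w_t$ and $\sum_B|q_t-w_tx_t|\le2p/R$.

For each block $B\subseteq\{1,\dots,N\}$ let $\epsilon_B=\sum_B(q_t-x_t)$. These variables are independent and have mean $0$. On $B$, the input is within $(m/N)^\alpha$ of a Taylor polynomial of degree $d$, on which $w$ is exact. Hence $|\epsilon_B|\le(2p+2)/R$ by \eqref{eq:m2}.

Since $0\le\sum_Bq_t\le m$, moving all $x_t$ in the same direction gives numbers $\hat x_t\in[0,1]$ with $\sum_B\hat x_t=\sum_Bq_t$ and $\sum_B|\hat x_t-x_t|=|\epsilon_B|$. On a block extending beyond $N$ we put $\hat x_t=x_t$. These numbers are used only in the analysis. Define the {\em deficit} $\Delta_T=\sum_{t\le T}(\hat x_t-X_t)$. If the scheme keeps $\Delta_T=O(1)$ for all $T$, then $e_T=\sum_{B\subseteq\{1,\dots,T\}}\epsilon_B+O(1)$, and therefore
\begin{equation}\label{eq:goal}
\E(e_T)=O(1),\qquad \E(e_T^2)=O\big(1+(NR)^{\frac1{1+\alpha}}R^{-2}\big).
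\end{equation}

{\em Estimating the deficit.} Let $T$ be the end of a frame in the block $\{t_0+1,\dots,t_0+m\}$. Let $P_T$ be the polynomial of degree at most $d$ with $P_T(k)=x_k$ for $T-d\le k\le T$. By Lagrange's formula,
\[
\sum_{t_0<t\le T}(1-w_t)P_T(t)=\sum_{k=T-d}^Tc_{T,k}x_k,
\]
where the coefficients depend only on $T$ and the seed. Put $Z_0=0$ and
\begin{equation}\label{eq:Z}
Z_T=\sum_{t\le T}(q_t-X_t)+\sum_{k=T-d}^T\lfloor c_{T,k}x_k+U'_k\rfloor.
\end{equation}

\begin{lemma}\label{lem:est}
There is a constant $C_1\ge2p+2$, independent of $\lambda$, such that $|Z_T-\Delta_T|\le C_1$ for all $f\in H_\alpha$, all seeds and all choices of the pulses.
\end{lemma}
\proof
Let $P$ be the Taylor polynomial of degree $d$ of $t\mapsto f(\frac tN)$ at $T$, so that $|x_t-P(t)|\le(|t-T|/N)^\alpha$. The polynomial $P_T-P$ is $O(N^{-\alpha})$ at the $d+1$ integers $T-d,\dots,T$. It is therefore $O(m^dN^{-\alpha})$ for $|t-T|\le m$. As $d<\alpha$, we get $|x_t-P_T(t)|\le C(m/N)^\alpha$ for $t_0<t\le T$.

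The earlier blocks cancel in $Z_T-\Delta_T$. Up to an error of at most $p$ from the floors in \eqref{eq:Z}, this difference equals
\[
\sum_{t_0<t\le T}\Big[(q_t-w_tx_t)+(x_t-\hat x_t)+(1-w_t)\big(P_T(t)-x_t\big)\Big].
\]
The three parts are bounded by $2p/R$, $(2p+2)/R$ and $2Cm(m/N)^\alpha\le2C/R$.
\eop

{\em Choosing the pulses.} Take $\lambda=p$. Throughout the frame following $T$, the scheme outputs $1$ if $Z_T>0$ and $0$ otherwise. In the first case $\Delta_T>-C_1$, and during the frame the deficit does not increase and falls by at most $p$. In the second case $\Delta_T\le C_1$, and the deficit does not decrease and rises by at most $p$. By induction $|\Delta_t|\le C_1+p$ for all $t$, so \eqref{eq:goal} holds.

It also follows that $|Z_T|\le2C_1+p$. Thus $Z_T$ is determined by its residue modulo a constant integer $J>2(2C_1+p)$. The scheme stores
\begin{enumerate}
\item the first sum in \eqref{eq:Z} modulo $J$, which is a multiple of $\frac1R$ and so takes $JR$ values;
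\item the part of the second sum read so far in the current frame, modulo $J$;
\item the output bit for the current frame.
\end{enumerate}
This takes $S_1R$ states, where $S_1=2J^2$. For $S\ge S_1$ choose $R=\min\{\lfloor S/S_1\rfloor,\lfloor N^{1/(1+2\alpha)}\rfloor\}$. If the second term is the minimum, then \eqref{eq:goal} gives $\E(e_T^2)=O(1)$. Otherwise $R=\Theta(S)$ and $(NR)^{1/(1+\alpha)}\le N$. In both cases we obtain the upper bound in \eqref{eq:main}.

For $1<\alpha\le\frac32$ and $S<S_1$, the memoryless scheme of Sect.~\ref{sec:tilt} already attains \eqref{eq:main}. This completes the proofs of Theorems~\ref{thm:one} and \ref{thm:two}.

The contrast with memoryless rounding is largest for polynomial inputs:

\begin{corollary}\label{cor:poly}
For all $N$ and $p$ there is a deterministic scheme with $2(6p+1)^2$ states such that $|e_T|\le2p$ for all $T$ and all polynomials $f:[0,1]\to[0,1]$ of degree less than $p$. In particular, $338$ states give $|e_T|\le4$ on all ramps.
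\end{corollary}
\proof
Use frames of length $p$ and a single block, with $w_t=q_t=U'_t=0$ and $\hat x_t=x_t$. Interpolation of degree $p-1$ is exact, so $Z_T$ is an integer with $|Z_T-\Delta_T|\le p$. The argument above gives $|e_T|=|\Delta_T|\le2p$ and $|Z_T|\le3p$, and we can take $J=6p+1$.
\eop

\subsection{Removing the bias}\label{sec:bias}

\begin{theorem}
Let $\alpha>1$ and let $S$ exceed a constant depending on $\alpha$. On the inputs $f\in H_\alpha$ with values in $[\frac14,\frac34]$, the rate \eqref{eq:main} is optimal and is attained by a scheme that is unbiased on these inputs.
\end{theorem}
\proof
The inputs of Sect.~\ref{sec:lower} have values in $[\frac14,\frac34]$, so the lower bound applies. For the upper bound we change only the choice of pulses in Sect.~\ref{sec:smooth}. Take $\lambda=\lceil4(3C_1+4)\rceil$ and round $Z_T$ stochastically to an integer $Z_T'$. In the next frame apply \eqref{eq:carry} to the numbers $x_t+Z'_T/\lambda$, using $\lambda$ states, a fresh uniform initial state and fresh independent uniform thresholds.

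If $|Z'_T|\le3C_1+4$, these numbers lie in $[0,1]$, and the number of pulses in the frame is within $2$ of their sum. Then
\[
|\Delta_{T+\lambda}|\le|\Delta_T-Z'_T|+\sum_{T<t\le T+\lambda}|\hat x_t-x_t|+2\le2C_1+3,
\]
and so $|Z'_{T+\lambda}|\le3C_1+4$. By induction the deficit stays bounded and \eqref{eq:goal} holds. With $J>2(3C_1+4)$, the two residues, $Z'_T$ and the state of \eqref{eq:carry} take at most $\lambda J^3R$ values. We choose $R$ as before with $S_1=\lambda J^3$.

Finally, $P_T$ is not random, $\E(1-w_t)=0$ and $\E(q_t)=x_t$. Hence $\E(Z_T')=\E(Z_T)=-\E(e_T)$. In the next frame $\E(X_t)=x_t-\E(e_T)/\lambda$, so $\E(X_t)=x_t$ for all $t$ by induction.
\eop

\section{Matrix multiplication revisited}

Ref.~\cite{wu} computes a product of matrices by rounding both factors of each partial product $A_{ij}B_{jk}$, and measures the Frobenius norm $e_f$ of the error. Its analysis treats constant matrices. Theorem~\ref{thm:one} limits every method of this kind on matrices that are only slightly more general.

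\begin{corollary}
Suppose each factor of each partial product is rounded to $\{0,1\}$ by a rule that leaves $0$ and $1$ unchanged and depends only on the value of that factor, on $(i,j,k)$ and on a random seed. Consider the pairs of $N\times N$ matrices where all rows of $A$ sample one ramp, and $B$ has ones in its first $T$ rows and zeros elsewhere, for some $T\le N$. The optimal worst-case value of $\E(e_f^2)$ on these pairs is $\Theta(N^{12/5})$.
\end{corollary}
\proof
The error in entry $(i,k)$ is the error $e_T$ of a memoryless scheme with counter $j$. Add a uniformly random pair $(i,k)$ to the seed. This gives a single memoryless scheme with $\E(e_T^2)=\E(e_f^2)/N^2$, and the lower bound follows from Theorem~\ref{thm:one}. For the upper bound, apply the scheme of Sect.~\ref{sec:tilt} along $j$.
\eop

For comparison, stochastic rounding gives $\Theta(N^3)$ on these pairs, and $O(N^2)$ is attainable when $A$ is constant.

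\section{Conclusions}

A suitable dither driven by a counter improves on stochastic rounding for every positive H\"older exponent. For running sums, however, its worst-case MSE cannot fall below order $N^{-8/5}$, even on ramps. A constant amount of memory removes this barrier for $\alpha>\frac32$, and beyond that constant \eqref{eq:main} gives the value of each further bit. For $\alpha\le1$, dithering into ordinary guard bits is an optimal use of memory up to a constant factor.

Our model counts only the memory that depends on the data. The schemes of Sects.~\ref{sec:smooth} and \ref{sec:bias} rely on the low order digits of the input, and we make no claim about their hardware cost. The rate remains open when $\alpha>\frac32$ and $2\le S<S_0(\alpha)$. In particular, we do not know whether a single bit of memory can beat $N^{-8/5}$ on ramps.

\end{document}
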